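# The Price of Hybridizing PAC Reinforcement Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of merging arbitrary probably approximately correct (PAC) reinforcement learning algorithms when only one of these parents suits the Markov decision process (MDP) at hand, and it is not known which. Let $B$ be a known bound on the learning cost of the good parent, and let $|S|$ be the number of states. If the parents report optimistic value estimates, a hybrid achieves cost $B$ on a state space of any size. If they report only actions, it achieves $B+\sqrt{|S|B}$ when the good parent has finite total loss, and $B+|S|$ when that parent is accurate to a fixed tolerance. Logarithms, and polynomial factors in the horizon, the inverse accuracy and the number of parents, are suppressed. All three rates have matching lower bounds, the middle one among hybrids that tolerate restarts as their parents do. In particular, PAC learnability is not closed under unions: two classes of MDPs with sample complexity zero can have a union with sample complexity $\tilde\Theta(\sqrt{|S|}/\epsilon^2)$.

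## 1 Introduction

A PAC reinforcement learning algorithm follows one endless trajectory and is near-optimal at all but a bounded number of timesteps. That number is its sample complexity [2, 3]. The classical examples are the model-based R-max [4] and the model-free Delayed Q-learning [5]. Zehfroosh and Tanner [1] merged the two into Dyna-Delayed Q-learning (DDQ), for which they give the smaller of the two parents' bounds. Their aim was to spare the user the choice between approaches.

Both parents of DDQ are correct on every finite MDP, and any algorithm of that generality needs $\Omega(|S||A|)$ samples [6]. An algorithm can be much faster only by relying on an assumption, such as a parametric model, a state abstraction or a teacher. The user's choice matters most here, because an algorithm whose assumption is false may err forever. This raises the general question behind DDQ. *Given $K$ algorithms, one of which learns the present MDP quickly, can a hybrid learn it about as quickly?*

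The answer depends on what the parents provide. The table gives the cost in terms of the good parent's budget $B\ge1$, suppressing logarithms and polynomial factors in $K$, $1/\epsilon$ and $1/(1-\gamma)$. The other parents are arbitrary, and no entry depends on the number of actions.

| The good parent provides | Cost of the hybrid | Upper bound | Lower bound |
|---|---|---|---|
| optimistic value estimates | $B$ | Theorem 1 | Proposition 1 |
| actions, with finite total loss | $B+\sqrt{\lvert S\rvert B}$ | Theorem 2 | Theorems 4 and 5, Proposition 1 |
| actions, up to a fixed tolerance | $B+\lvert S\rvert$ | Theorem 3 | Theorem 4, Proposition 1 |

The lower bounds hold for every algorithm, including one that knows the parents' code. The second row is tight jointly in $|S|$ and $B$ for hybrids that tolerate restarts. On an uninterrupted trajectory we prove it tight in $|S|$ and $\epsilon$ for fixed $B$.

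The closest earlier work selects among *models*. Diuk, Li and Leffler [8] combine probabilistic predictors. The MERL algorithm of Lattimore, Hutter and Sunehag [9] has sample complexity $\tilde O(K/(\epsilon^2(1-\gamma)^3))$ when the environment is one of $K$ fully specified candidates. Our first algorithm takes from MERL the idea of exploring on a disagreement and charging the outcome to the disputants. It loses a factor $1/(1-\gamma)$, but it needs neither models nor planning, and its parents may themselves be learning.

Black-box combination has been studied for *regret*, in bandits [10, 11], in episodic MDPs [12], and for fixed policies under average reward [13]. Those bounds grow with time, so they do not bound the number of mistakes in a lifetime. Our second algorithm eliminates parents against a known budget, as in [12]. Theorem 4 is related to the result of [11] that a master can suffer regret of nearly $\sqrt T$ in $T$ rounds although one base algorithm has none. To our knowledge, no lifetime PAC bound below the tabular rate was known for black-box parents, and neither was the failure of closure under unions.

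Section 2 sets up the model and three tools. Section 3 presents the hybrids and Section 4 analyzes them. Section 5 constructs MDPs on which they cannot be substantially improved. The lemmas are proved in the Appendix.

## 2 Technical Preliminaries

An MDP is a tuple $M=\{S,A,R,T,\gamma\}$. The reward $r_t\in[0,1]$ has mean $R(s_t,a_t)$ and is drawn jointly with the next state. Write $H=1/(1-\gamma)$, and let $v^*$ and $Q^*$ be the optimal values. The *gap* of an action is $\Delta(s,a)=v^*(s)-Q^*(s,a)$. Throughout, $0<\epsilon<H$ and $0<\delta\le1/3$. "With high probability" means with probability at least $1-C\delta$ for an absolute constant $C$.

Let $\mathcal F_t$ contain everything that precedes the drawing of $a_t$. This includes $s_t$, the algorithm's memory, and a hybrid's choice of the parent that is to act. Put $\Delta_t=\Delta(s_t,a_t)$ and $\bar\Delta_t=\mathbb E[\Delta_t\mid\mathcal F_t]$. The value of algorithm $\mathcal A$ at time $t$ is $v^{\mathcal A}_t=\mathbb E[\sum_{k\ge0}\gamma^kr_{t+k}\mid\mathcal F_t]$.

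**Definition 1.** Timestep $t$ is a *mistake* if $v^{\mathcal A}_t<v^*(s_t)-\epsilon$. The algorithm has *sample complexity* $N$ if, with probability at least $1-\delta$, it makes at most $N$ mistakes.

Since $v^*(s_t)-v_t^{\mathcal A}\ge\bar\Delta_t$, every step with $\bar\Delta_t>\epsilon$ is a mistake.

A *session* is a run of consecutive steps that an independent coin ends, after each step, with probability $1-\gamma$. This is a standard way of sampling discounted values [14]. The *score* $X$ of a session is $H$ times its last reward, and its *loss* is the sum of its gaps.

A parent that shares control will be resumed in states it did not choose. In the *restart protocol*, all of time is divided into sessions, and an adversary who knows $M$ and the past picks the first state of each. The algorithm sees the outcome of every step, is told when a session ends, and keeps its memory. An uninterrupted trajectory is the special case in which the algorithm tosses the coin itself and is never moved.

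**Definition 2.** An algorithm is *$(\alpha,B)$-reliable* on $M$ if, against every restart adversary, with probability at least $1-\delta$,
$$\sum_t(\bar\Delta_t-\alpha)_+\le B .$$

We call $\alpha$ the tolerance and $B$ the budget. An algorithm with at most $N$ steps of expected gap above $\alpha$ has budget $HN$. Parents are deterministic functions of their observations and a random seed, so $\bar\Delta_t=\Delta_t$ when a parent acts.

A *value-reporting* parent watches the whole trajectory, whoever chooses the actions. At each step it reports numbers $Q_t(a)\in[0,H]$ for the actions at $s_t$. With $v_t=\max_aQ_t(a)$, its residual is
$$\beta_t=Q_t(a_t)-\mathbb E[r_t+\gamma v_{t+1}\mid\mathcal F_t,a_t].$$

**Definition 3.** A value-reporting parent is *$(\alpha,B)$-sound* on $M$ if, however the actions are chosen, the following hold with probability at least $1-\delta$:

- **optimism:** $Q_t(a)\ge Q^*(s_t,a)-H\alpha$ for all $t$ and $a$;
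- **accuracy:** $\sum_t(\beta_t-\alpha)_+\le B$.

Three tools are used repeatedly. Call $Z\ge0$ *$c$-tame* if $\mathbb E Z^k\le k!\,c^{k-1}\mathbb EZ$ for all $k\ge1$. A variable with values in $[0,c]$ is $c$-tame.

**Lemma 1.** Let $Z_1,Z_2,\dots$ be adapted, with conditional means $\bar Z_1,\bar Z_2,\dots$. Each inequality below holds for all $n$ simultaneously with probability at least $1-e^{-L}$.

(a) If the $Z_k$ are conditionally $c$-tame, then $\sum_{k\le n}Z_k\le2\sum_{k\le n}\bar Z_k+4cL$. The same holds with $Z$ and $\bar Z$ exchanged.

(b) If each $Z_k$ lies in a predictable interval of length $c$, then for a fixed sign and $\lambda>0$,
$$\pm\sum_{k\le n}(Z_k-\bar Z_k)\le\lambda n+\frac{c^2L}{8\lambda}.$$
For fixed $N$, a suitable $\lambda$ makes this at most $c\sqrt{NL/2}$ for all $n\le N$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Condition on the past and on the first action of a session that starts at $s$. Its expected score is $v^*(s)$ minus its expected loss. If $e_t$ is determined by $(\mathcal F_t,a_t)$, then the sum of $e_t$ over the session is $H$-tame when $0\le e_t\le\Delta_t$, and $H^2$-tame when $0\le e_t\le H$.

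*Proof.* See Appendix B. ∎

The third tool replaces the general PAC theorem of [3]. It is a variant of the reduction to clipped Bellman errors in [7].

**Lemma 3.** On an uninterrupted trajectory, let $\Phi_t$ be $\mathcal F_t$-measurable with $v^*(s_t)\le\Phi_t\le2H$. Put
$$d_t=\Phi_t-\mathbb E[r_t+\gamma\Phi_{t+1}\mid\mathcal F_t],\qquad \Xi=\sum_t\Big(d_t-\frac{\epsilon}{2H}\Big)_+ .$$
For $L\ge1$, with probability at least $1-e^{-L}$ there are at most $(6H\Xi+16H^3L)/\epsilon$ mistakes.

*Proof.* See Appendix C. ∎

The choice $\Phi_t=v^*(s_t)$ gives $d_t=\bar\Delta_t$. Hence, with high probability, an $(\epsilon/2H,B)$-reliable algorithm makes
$$O\big((HB+H^3\ln(1/\delta))/\epsilon\big)\tag{1}$$
mistakes.

## 3 Hybrid Algorithms

Each hybrid keeps a set of *living* parents, initially all $K$. A session that has begun is always completed. If no parent is left, the hybrid acts arbitrarily. All sums and counters start at zero, and $\eta\in(0,1]$ is an accuracy parameter.

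The first hybrid follows the highest reported value and tests it only when another parent objects. It keeps two accounts per parent: $U_i$ for promising too much and $U_i'$ for objecting wrongly.

**Algorithm 1 (Auction), with parameters $\eta,\theta$.** At each step with no session running:

1. Among living parents, let $(j,a)$ maximize $Q^j_t(a)$. Let $i$ minimize $Q_t^i(a)$ for this $a$.
2. If $Q^j_t(a)-Q^i_t(a)\le\eta$, play $a$ and go to the next timestep.
3. Otherwise run a session in which $j$ acts greedily, starting with $a$. With $X$ its score, add $Q^j_t(a)-X-\eta/4$ to $U_j$ and $X-Q^i_t(a)-\eta/4$ to $U'_i$.
4. Remove every parent with an account above $\theta$.

The second hybrid needs only actions. It compares the parents in one randomized experiment, pooled over all states. A state leaves the experiment once a good action distribution for it has been found, which limits the noise that the experiment can accumulate. Each parent sees only its own sessions.

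**Algorithm 2 (Duel), with parameters $m,\theta$.** Initially no state is settled. At each step with no session running, in state $s$:

1. If $s$ is settled, draw an action from $\pi(s)$ and go to the next timestep.
2. Otherwise draw a living parent $i$ uniformly and let it run a session. Append its first action and its score $X$ to the list $(s,i)$.
3. If this list now has $2m$ entries, settle $s$. Among the lists at $s$ with at least $m$ entries, take one whose first $m$ scores have the largest mean. Let $\pi(s)$ be uniform on its first $m$ actions.
4. Add $X$ to $W_i$. Remove every parent $j$ whose $W_j$ is more than $\theta$ below that of a living parent.

Pooling is ineffective when the good parent has a fixed tolerance. A bad parent can then offset rare large losses by frequent small gains. The third hybrid therefore replays individual past actions to measure their gaps.

Call a timestep *active* if its state is unsettled or the preceding step belongs to a session. The active steps at each state are divided into consecutive *rounds* of $\ell$ steps. A round may have a *case* $(i,a)$, consisting of a parent and an action. The first round at a state has none.

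**Algorithm 3 (Audit), with parameters $\eta,m,m',\ell,b$.**

1. At an active step with no session running, draw with probability $1/2$ a uniform option from $\{0,\dots,K\}$. Option $i\ge1$ is a session of parent $i$. Option $0$ is a session that begins with the action $a$ of the current case $(i,a)$ and, if it continues, is handed to parent $i$.
2. Run the drawn option if its parent exists and is living. At every other step with no session running, follow lines 1–3 of Algorithm 2.
3. At the end of a round, compute for each option with a living parent the mean of its first $m'$ scores in that round, if it has that many. If option $0$ is more than $\eta/2$ below another option, its parent receives a *strike*. Remove a parent at its $(b+1)$-th strike.
4. Draw one of the $\ell$ steps of the finished round uniformly. If a parent chose the action at that step, this parent and action form the case of the next round at that state. Otherwise that round has no case.

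A replayed action does not count as chosen by a parent. Because the coin is memoryless, each parent in Algorithms 2 and 3 experiences exactly the restart protocol, with the rest of the system as its adversary.

## 4 PAC Analysis of the Hybrid Algorithms

Throughout this section, $g$ denotes the good parent.

### 4.1 Parents that report values

**Theorem 1.** Let $S$ be finite or countable. Suppose that one of $K$ parents is $(\alpha,B)$-sound on $M$, with $\alpha\le\epsilon/(32H^2)$. Put $L=\ln(1/\delta)$, $\eta=\epsilon/(4H)$ and $\theta=2B+5H^2L/\eta$. With high probability, the number of mistakes of Algorithm 1 is
$$O\!\left(K\Big(\frac{HB}{\epsilon}+\frac{H^4L}{\epsilon^2}\Big)\right).$$

*Proof.* Note that $H\alpha\le\eta/8$. No account ever exceeds $\theta+H$, and each session raises the sum of the $2K$ accounts by more than $\eta/2$. The number $n$ of sessions therefore satisfies
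$$n\le4K(\theta+H)/\eta .\tag{2}$$

*The good parent survives.* Let $v_t$ and $\beta_t$ refer to $g$, and consider a session run by $g$. The coin is independent of the next report, so telescoping shows that the mean of $Q^g_t(a)-X$ equals the expected sum of the residuals over the session. This is at most $H\alpha+\bar Z$, where $Z$ is the session's sum of $(\beta_t-\alpha)_+$. By Lemmas 1(a) and 2, $\sum\bar Z\le2B+4H^2L$. Lemma 1(b) with $\lambda=\eta/8$ now gives, at all times,
$$U_g\le2B+4H^2L+H^2L/\eta\le\theta .$$
When $g$ objects, optimism gives $\bar X\le Q^*(s_t,a)\le Q_t^g(a)+H\alpha$. The same use of Lemma 1(b) gives $U'_g\le H^2L/\eta$. So $g$ is never removed.

*The potential.* Set $\Phi_t=v^*(s_t)$ inside sessions and $\Phi_t=\max\{v^*(s_t),v_t+H\alpha\}$ outside them. Let $J_t=(v_t+H\alpha-v^*(s_t))_+$ if a session opens at $t$, and $J_t=0$ otherwise.

Inside a session, $d_t\le\Delta_t$. Outside sessions we have $\Phi_t=v_t+H\alpha$ by optimism, $v_t-Q^g_t(a_t)\le\eta$ by line 2, and always $\Phi_{t+1}\ge v_{t+1}+H\alpha-J_{t+1}$. Therefore
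$$d_t\le\eta+2\alpha+(\beta_t-\alpha)_++\mathbb E[J_{t+1}\mid\mathcal F_t].$$
Since $\eta+2\alpha\le\epsilon/(2H)$,
$$\Xi\le B+(\text{total loss of the sessions})+\sum_t\mathbb E[J_{t+1}\mid\mathcal F_t].\tag{3}$$

*The cost of the sessions.* For a session opened at $t$ by parent $j$, put $y=Q^j_t(a)+H\alpha-\bar X$. Since $Q^j_t(a)\ge v_t$, optimism and Lemma 2 show that $y$ is at least $J_t$ plus the expected loss of the session. By (2) and Lemma 1(b),
$$\sum y=\sum_jU_j+n(\eta/4+H\alpha)+\sum(X-\bar X)=O(K\theta).$$
Lemma 1(a), applied to the losses and to the $J_t$, turns (3) into $\Xi=O(K\theta)$. Lemma 3 completes the proof. ∎

Soundness is an off-policy form of the conditions of [3] that are used for DDQ. Suppose that, under arbitrary actions, an optimistic algorithm has Bellman residual at most $\alpha$ on its known pairs, and at most $\zeta$ updates and escape events. Then $\beta_t\le\alpha+H\mathbf 1\{\text{escape}\}+H\,\mathbb P(\text{update}\mid\mathcal F_t,a_t)$, and Lemma 1(a) gives $B=O(H(\zeta+L))$. The first term of Theorem 1 is then $K$ times the usual bound $H^2\zeta/\epsilon$. Any such algorithms can thus be merged, even if all but one are misspecified. The parents must be run at a tolerance smaller, by a factor of order $H$, than they would need alone.

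### 4.2 Parents that report only actions

Let $L=\ln(K|S|/\delta)$. If $g$ is $(\eta/4H,B_1)$-reliable, set
$$m=\big\lceil 8B_1/\eta+16H^2L/\eta^2\big\rceil .\tag{4}$$

**Lemma 4.** In Algorithms 2 and 3, with high probability, $\pi(s)$ has mean gap at most $\eta$ for every state $s$ that is settled while $g$ is living.

*Proof.* See Appendix D. ∎

**Theorem 2.** Suppose that one of $K$ parents is $(\alpha,B)$-reliable with $\alpha\le\eta/(4H)$, and also $(\eta/4H,B_1)$-reliable. The choice $B_1=B$ is always valid. Take $m$ from (4) and
$$\theta=2B+4HL+2H\alpha|S|m+H\sqrt{8|S|mL}.$$
Then Algorithm 2 is $(\eta,O(K\theta))$-reliable, with failure probability $O(\delta)$. In particular, for $\alpha=0$ and $\eta=\epsilon/(2H)$, with high probability its number of mistakes is
$$O\!\left(K\Big(\frac{HB}{\epsilon}+\sqrt{\frac{H^5|S|BL}{\epsilon^3}}+\frac{H^4L\sqrt{|S|}}{\epsilon^2}\Big)\right).$$

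*Proof.* Under restarts, the hybrid ends its sessions by the protocol's coin. Write $\theta=\Lambda+\nu$, where $\nu=H\sqrt{8|S|mL}$.

Fix $j\ne g$. Consider the sessions given to $j$ or $g$ while both are living. There are at most $4|S|m$ of them. Before each one, reveal only that the parent drawn lies in $\{j,g\}$, so that each of the two has conditional probability $1/2$. Let $\rho_j$ and $\rho_g$ be the expected losses they would incur in this session.

By Lemma 2, the increment of $W_g-W_j$ has mean $(\rho_j-\rho_g)/2$. It lies in $[-H,H]$, so Lemma 1(b) gives, at all times,
$$\Big|W_g-W_j-\tfrac12\sum(\rho_j-\rho_g)\Big|\le\nu .\tag{5}$$

Let $Z$ be the session's sum of $(\Delta_t-\alpha)_+$ if $g$ is drawn, and zero otherwise. Then $Z$ is $H$-tame, $\bar Z\ge(\rho_g-H\alpha)/2$, and $\sum Z\le B$. Lemma 1(a) gives $\frac12\sum\rho_g\le\Lambda$. By (5), $W_j-W_g\le\theta$ at all times. This holds for every $j$, so $g$ is never removed.

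Up to and including the session after which $j$ is removed, if there is one, $W_g-W_j\le\theta+H$. By (5), $\frac12\sum\rho_j\le2\theta+H$. Lemma 1(a) then bounds the total realized loss of $j$ by $2(2\theta+H)+4HL=O(\theta)$.

The sessions of $g$ contribute at most $B$ to $\sum_t(\bar\Delta_t-\eta)_+$. By Lemma 4, steps outside sessions contribute nothing. A union bound over $j$ proves reliability, and (1) gives the bound on mistakes. ∎

The theorem also covers parents that converge only at the usual statistical rate. If $g$ is $(\alpha,d/\alpha)$-reliable for every $\alpha>0$, the choice $\alpha=\eta/(4H\sqrt{|S|})$ gives the hybrid a budget of $O(K\sqrt{|S|}\,(dH+H^2L)/\eta)$.

At a fixed tolerance, however, $\theta$ contains the product $|S|B$. Algorithm 3 replaces this product by a sum. Take $m$ from (4) with $B_1=B$, and set
$$N_0=\frac{16HK|S|m}{\delta},\qquad L'=\ln\frac{6KN_0}{\delta},\qquad m'=\Big\lceil\frac{128H^2L'}{\eta^2}\Big\rceil,$$
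$$\ell=\lceil16HKm'\rceil,\qquad b=\Big\lceil\frac{32(B+2HL)}{\eta}\Big\rceil .$$

**Lemma 5.** With high probability the following holds in every completed round, for every option whose parent is living when the round ends. At least $m'$ of the option's sessions launched in the round are complete. The mean of their first $m'$ scores is within $\eta/16$ of the mean of the corresponding conditional expectations.

*Proof.* See Appendix E. ∎

**Theorem 3.** Let $\eta=\epsilon/(2H)$. Suppose that one of $K$ parents is $(\alpha,B)$-reliable with $\alpha\le\eta/(16H)$. On an uninterrupted trajectory, with high probability, the number of mistakes of Algorithm 3 is
$$\tilde O\!\left(\frac{K^2H^7}{\epsilon^3}\Big(|S|+\frac{H(B+H)}{\epsilon}\Big)\right).$$

*Proof.* For each session launched by an option, let $Z$ be the sum of $(\Delta_t-\alpha)_+$ over the steps chosen by $g$. By Lemmas 1(a) and 2, $\sum\bar Z\le2B+4HL$. Call a round *spoiled* if, for some option, $\bar Z$ averages more than $\eta/8$ over its first $m'$ sessions. At most $b/2$ rounds are spoiled.

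Consider a completed, unspoiled round at state $s$, with case $(i,a)$, at whose end $i$ and $g$ are living. Lemmas 2 and 5 give the following bounds on the mean scores:

- every option has mean at most $v^*(s)+\eta/16$;
- option $0$ has mean at most $v^*(s)-\Delta(s,a)+\eta/16$;
- option $g$ has mean at least $v^*(s)-\eta/4$;
- if $i=g$, option $0$ has mean at least $v^*(s)-\Delta(s,a)-\eta/4$.

A strike against $g$ in such a round thus requires $\Delta(s,a)>3\eta/16$. Distinct cases come from distinct steps, and $g$ takes at most $8B/\eta\le b/2$ steps with so large a gap. Hence $g$ receives at most $b$ strikes and survives.

Call a step or a case *bad* if its gap exceeds $\eta$. By the second and third bounds, a bad case in a round as above produces a strike. Every bad case therefore belongs to a round of one of four kinds.

1. The round is never completed. There are at most $|S|$ such rounds.
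2. The round is spoiled. There are at most $b/2$.
3. The round produces a strike. There are at most $K(b+1)$.
4. The round ends with the case's parent already removed.

There are at most three rounds of the last kind for each state and parent. Indeed, let $k$ be the first round at that state to end with the parent already removed. Round $k+1$, if completed, contains a launch, so the parent's last session is over by its end. The parent therefore supplies no case after round $k+2$.

So the number of bad cases is $N_{\rm bad}=O(K(|S|+b))$. If the parents take $x$ bad steps in a completed round, the next case is bad with probability $x/\ell$. By Lemma 1(a), they take at most $\ell(2N_{\rm bad}+4L)$ bad steps in completed rounds. Incomplete rounds add at most $\ell|S|$ bad steps, and replays add at most $\ell N_{\rm bad}$.

Every step of a session is active, and Lemma 4 covers all other steps. Hence
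$$\sum_t(\bar\Delta_t-\eta)_+=O\big(H\ell K(|S|+b)\big).$$
Lemma 3 with $\Phi_t=v^*(s_t)$ completes the proof. ∎

## 5 MDPs on Which Hybridization Is Difficult

### 5.1 The dependence on the budget and on the number of states

**Proposition 1.** For $\epsilon<1/2$ and integer $B\ge1$, there are $K$ parents for which every hybrid has sample complexity $\Omega(KB)$, although one parent is $(0,B)$-sound and its greedy version is $(0,B)$-reliable.

*Proof.* Take one state and $K$ groups of $B$ actions. One uniformly random action pays $1$ and the others pay $0$. Parent $i$ reports $H$ for the actions of group $i$ not yet seen to pay $0$, and $\gamma H$ for all others. If its group contains the paying action, it is optimistic, and its residual is nonzero only on the first trial of a wrong action in the group, where it equals $1$. The same is true of the gaps of its greedy version.

Couple any algorithm with its run on all-zero rewards. Over $\lfloor KB/10\rfloor$ steps, the expected total probability it gives the paying action is at most $1/10$. With probability at least $0.7$, that action is never played and never receives probability above $1/2$. All these steps are then mistakes. ∎

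**Theorem 4.** Let $0\le\alpha\le\epsilon\le1/10$ and $\delta=1/100$. Consider MDPs with two actions whose states form a deterministic cycle. Let the parents be the two constant policies. Suppose an algorithm has sample complexity $N$ on every such MDP on which one parent is $(\alpha,0)$-reliable. Then
$$N=\Omega\big(\sqrt{|S|}/\epsilon^2+\alpha|S|/\epsilon\big).$$

*Proof.* Draw a uniform sign $\xi$ and independent numbers $x_s$, specified below. Rewards are Bernoulli, with $R(s,1)=(1+\xi x_s)/2$ and $R(s,2)=(1-\xi x_s)/2$. Whichever action is played, a visit to $s$ reveals exactly one coin of bias $\xi x_s$.

Call $s$ *decisive* if $x_s=3\epsilon$, and let $p$ be the probability of this. At a decisive state, giving the wrong action probability at least $1/2$ is a mistake. Let $Y$ count the mistakes at decisive states in the first $n$ laps of the cycle.

*First construction.* Let $p=|S|^{-1/2}$, $n=\lfloor1/(90\epsilon^2)\rfloor$, and $x_s=0$ at the other states. One parent is optimal everywhere. Condition on $\xi$ and on a given state being decisive. The $\chi^2$ divergence of all coins of the $n$ laps from fair coins satisfies
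$$1+\chi^2=(1+9\epsilon^2)^n\Big(1+p^2\big((1+9\epsilon^2)^n-1\big)\Big)^{|S|-1}\le e^{0.1}e^{0.106}<\tfrac54 .$$
Each sign thus gives a law within total variation $1/4$ of fair coins, and the two laws are within $1/2$ of each other. Averaged over $\xi$, each visit to the given state is a mistake with probability at least $1/4$.

*Second construction.* Let $p=\alpha/(3\epsilon+\alpha)$, $n=1$, and $x_s=-\alpha$ at the other states. One parent has gap at most $\alpha$ everywhere. Since $\mathbb Ex_s=0$, the coins seen before reaching a state are fair and independent of $\xi$. The same conclusion follows. We may assume $p|S|\ge1$, since otherwise the first construction already gives the claim.

In both cases $\mathbb EY\ge np|S|/4$. Also $Y$ is at most $n$ times the number of decisive states, so $\mathbb EY^2\le2(np|S|)^2$. Cauchy–Schwarz gives $\mathbb EY\le N+\sqrt{\delta\,\mathbb EY^2}$, and hence $N\ge np|S|/10$. ∎

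**Corollary 1.** Fix $\gamma$ and $\delta=1/100$, and let $\epsilon\le1/10$. Let $\mathcal C_i$ be the class of two-action MDPs on $S$ in which action $i$ is always optimal. Each $\mathcal C_i$ has sample complexity $0$, whereas $\mathcal C_1\cup\mathcal C_2$ has sample complexity $\tilde\Theta(\sqrt{|S|}/\epsilon^2)$.

*Proof.* Apply Theorems 2 and 4 with $\alpha=B=0$, rescaling $\delta$ in Theorem 2. ∎

### 5.2 The geometric mean is necessary

**Theorem 5.** There are absolute constants $c,C>0$ such that the following holds for all integers $n\ge1$ and $|S|\ge Cn$. There are two parents and a family of MDPs, with $H=O(\log|S|)$ and $|A|$ polynomial in $|S|$, such that:

1. on each member, one parent is $(0,\,n+2\ln(1/\delta))$-reliable for every $\delta$;
2. any algorithm that is $(\eta,B')$-reliable on all members, with $\eta=1/(500H)$ and failure probability $1/100$, has
$$B'\ge c\sqrt{|S|\,n}\,/\log^2|S| .$$

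The construction forces a hybrid to follow both parents through $n$ long paths from almost every starting state. It cannot finish in time if it takes untested actions only with small probability. One parent hides about $\sqrt{|S|n}$ errors in the noise of these paths.

**States and rewards.** Let $w=2^h$, $w_k=2^{h-k}$, $G=wnh$ and $H=2h$. There are $G$ *blocks* and an absorbing sink. A block consists of $w$ *hubs* and $h$ layers of $w$ states each. Choose the largest $h$ with $Gw(h+1)+1\le|S|$, and pad with unused sinks. Then $wn=\Theta(\sqrt{|S|n}/h)$, and $w$ is large if $C$ is.

Whatever the action, a hub leads to a uniform state of layer 1 of its block, layer $k$ to a uniform state of layer $k+1$, and layer $h$ to the sink. Gaps are therefore differences of mean rewards.

A reward has the form $1/4+z/2\pm\mu$. Here $z$ is a bit, fair unless stated otherwise, and the sign is fair and independent. The number $\mu\in(0,1/4)$ encodes a message from a finite set. The learner can read $z$ and the message, and the message does not affect the mean.

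**Keys.** A *stage* is a triple $(u,\sigma,i)$ of a hub, a side $\sigma\in\{1,2\}$ and an index $i\le n$. It has one *cell* for each layer $k\le h$. Let $\tau=wn/2$, $N_1=Gw\tau(h+1)$ and $D=1001N_1$. The actions are a default action and all pairs of a cell and a password in $\{1,\dots,D\}$.

Cell $k$ of a stage has one *key* at each state in layer $k$ of the hub's block. The key is the action formed by that cell and an independent uniform password. Keys are announced by messages as follows.

- Every action at hub $u$ announces all layer-1 keys of $(u,1,1)$ and $(u,2,1)$.
- Playing a key of cell $k<h$ at its state announces the key of cell $k+1$ at the next state.
- Playing a key of cell $h$ at its state *completes* the stage. If $i<n$, it announces all layer-1 keys of $(u,\sigma,i+1)$.

**Traps and the bonus.** One side $g$ is good. Each cell of the other side is independently *dirty* with probability $p=\kappa/G$, where $\kappa=1/1000$. Each key of a dirty layer-$k$ cell is independently a *trap* with probability $1/w_k$. A trap always has $z=0$, so its gap is $1/4$.

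At most one hub $u$ has a *bonus* action, chosen uniformly, which always has $z=1$. It is announced on completion of $(u,g,n)$. The family consists of all MDPs obtained in this way.

**Parents.** At a hub $u$, parent $\sigma$ plays the bonus if it has been announced, and the default otherwise. It then follows the keys of its first uncompleted stage $(u,\sigma,i)$, if there is one. In all other situations it plays the default.

Parent $g$ has a positive gap only at a hub with a bonus, and only until it completes $n$ stages there. Each session from that hub completes a stage with probability $\gamma^h\ge1/2$. By Lemma 1(a), this takes at most $4n+8\ln(1/\delta)$ sessions, each costing $1/4$. This proves part 1.

**The adversary.** It presents the blocks in order, and the hubs of each block in order, for $\tau$ sessions per hub. When a *flag* is raised, it abandons the current block at the next restart. After the last block it starts every session at the sink.

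Call the first play of a key at its state *fresh*. On the bad side, the $j$-th fresh play in a layer-$k$ cell, given that the earlier ones were not traps, is a trap with probability
$$q_{k,j}=\frac{p\,w_k^{-1}(1-1/w_k)^{j-1}}{1-p+p(1-1/w_k)^{j-1}} .$$
These numbers satisfy
$$\sum_jq_{k,j}\le2p,\qquad q_{k,j}\ge\frac{p}{e\,w_k}\quad\text{for }j\le w_k.\tag{6}$$
On the bad side, the adversary raises a flag exactly when a trap is played. On the good side it raises a decoy flag, with probability $2q_{k,j}$, after a $j$-th fresh play with $z=0$.

Let $P_g$ be the law of the transcript when side $g$ is good and there is no bonus. The transcript includes the flags and the learner's randomness. Let $P_0$ be its law when there are no traps, no bonus, and decoy flags on both sides. A *guess* is the play of a key at its state before it has been announced.

**Lemma 6.** The total variation distance between $P_g$ and $P_0$ is at most $2\kappa$. Under $P_0$, a given block has a flag with probability at most $4\kappa$, and a guess occurs with probability at most $1/1000$.

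*Proof.* See Appendix F. ∎

Call a fresh play *bold* if the learner gave that action probability at least $8\eta$, and *timid* otherwise. The *window* of a stage consists of the first $w$ sessions in which its layer-1 keys have been announced in time to be played. It is cut off as soon as some cell $k$ of the stage has had $w_k$ fresh plays. All counts in windows stop at the first guess and exclude it.

**Lemma 7.** Let $N_k^{\rm timid}$ count the timid plays in cell $k$ during the window of a given stage. Under $P_0$,
$$\mathbb E\sum_kN^{\rm timid}_k/w_k\le64\eta h=0.064 .$$

*Proof.* See Appendix G. ∎

*Proof of Theorem 5, part 2.* We may assume $B'<\tau/9$, since otherwise the claim holds.

*The learner must complete the stages.* Fix $u$ and $\sigma$. Let $F$ be the event that $u$ receives all its $\tau$ sessions and $(u,\sigma,n)$ is not completed by their end. Couple $P_\sigma$ with the same experiment in which $u$ has a bonus. The two agree until that stage is completed or the bonus is played at $u$.

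Under $P_\sigma$ the identity of the bonus is independent of the transcript. Except with probability $3\tau/|A|\le1/1000$, it is never played at $u$ and never receives probability above $1/2$ there. On $F$, the experiment with the bonus then has $\sum_t(\bar\Delta_t-\eta)_+\ge\tau(1/8-\eta)>B'$. Reliability therefore gives $P_\sigma(F)\le0.011$.

By Lemma 6, with $P_0$-probability at least $0.9$ there is no guess and $(u,\sigma,n)$ is completed within the $\tau=wn/2$ sessions of $u$. Without guesses the $n$ stages are completed in order. At least half of them are then *fast*, meaning that they are completed within their first $w$ sessions with no guess.

*The learner must often be bold.* For each stage let $Y=\min\{1,\sum_kN_k^{\rm bold}/w_k\}$, where bold plays are counted in its window. Since $w_h=1$, some cell $k$ of a fast stage has $w_k$ fresh plays in the window. Hence
$$Y\ge\mathbf 1\{\text{fast}\}-\sum_kN_k^{\rm timid}/w_k .$$
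By Lemma 7, the average of $Y$ over the $Gwn$ stages of side 2 has $P_0$-mean at least $0.45-0.064$. This average is at most $1$, so it is at least $0.1$ with probability at least $0.3$.

*Bold plays hit traps.* On that event, by (6), the conditional flag probabilities of the bold plays on side 2 sum to at least
$$0.1\,Gwn\,p/e\ge\kappa wn/28 .$$
Apply Lemma 1(a) with $L=3$. With $P_0$-probability at least $0.25$, at least $\kappa wn/56-6$ bold plays on side 2 are flagged. By Lemma 6, the same event has $P_1$-probability above $0.24$.

Under $P_1$, each of these plays is a trap to which the learner gave probability at least $8\eta$. Each therefore has $\bar\Delta_t\ge2\eta$. Reliability forces
$$B'\ge\eta(\kappa wn/56-6)=\Omega\big(\sqrt{|S|n}/h^2\big).\qquad∎$$

### 5.3 A bound on the budget must be known

All three hybrids take $B$ as an input. The next result shows that this cannot be avoided at polynomial cost. A related obstruction for episodic model selection appears in [15].

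**Proposition 2.** Let $\epsilon=1/8$ and $\delta=1/10$. For all $n$ and $D$ there are two parents and MDPs $M_0,\dots,M_D$, with $n+1$ states, $D+1$ actions and $H=2n$, with the following properties. Parent 1 is $(0,0)$-reliable on $M_0$, and parent 2 is $(0,DH)$-reliable on the others. Any algorithm with sample complexity at most $D/10$ on $M_0$ has sample complexity at least $2^n/(80n)-10$ on some $M_j$.

*Proof.* The states form a chain $1,\dots,n$, starting at 1, together with an absorbing goal that pays $1$. Action $0$ pays $1/4$ and returns to state 1. Every other action pays $0$ and advances, returning to state 1 from state $n$. The only exception is that in $M_j$, for $j\ge1$, action $j$ at state $n$ leads to the goal.

Parent 1 always plays $0$. Parent 2 always advances, and tries the actions at state $n$ in turn until one succeeds. Since $\gamma^n\ge1/2$, advancing is optimal in $M_j$, and both parents are as claimed.

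On $M_0$, a step that is not a mistake advances with probability at most $1/2$. Each trial at state $n$ ends its own run of $n$ consecutive advances. In $N=\lfloor2^n/10\rfloor$ steps, a run without a mistake occurs with probability at most $1/10$. So with probability at least $0.8$ there are at most $D/10$ trials. Some $j$ is therefore untried with probability at least $0.72$, on $M_0$ and hence also on $M_j$.

On $M_j$ we have $v^*\ge H/2$. An algorithm that reaches the goal within $4H$ steps with probability $x$ has value at most $H(1/4+x+e^{-4})$. A step that is not a mistake therefore has $x>1/8$. Split the $N$ steps into intervals of length $4H$. The probability that eight intervals begin without a mistake and yet the goal is not reached is at most $(7/8)^8<0.35$. With probability above $0.37$ there are thus at least $\lfloor N/4H\rfloor-8$ mistakes. ∎

## 6 Conclusion

The best-of-both guarantee sought for DDQ extends to arbitrary parents that share optimistic value estimates, even when all but one are misspecified. For parents that share only actions it fails, already for two constant policies. The price is then the geometric mean of the number of states and the parent's budget, or their sum at a fixed tolerance.

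Two questions remain open. The powers of $H$, and those of $K$ and $1/\epsilon$ in Theorem 3, have not been optimized. Also, Theorem 5 uses restarts, so on an uninterrupted trajectory the cost at zero tolerance is only known to lie between $B+\sqrt{|S|}$ and $B+\sqrt{|S|B}$.

# Appendices

## A Proof of Lemma 1

For a $c$-tame variable, the exponential series gives $\mathbb Ee^{Z/2c}\le1+\bar Z/c$. The inequality $e^{-x}\le1-x+x^2/2$ gives $\mathbb Ee^{-Z/2c}\le1-\bar Z/(4c)$. Hence
$$\exp\sum_{k\le n}\Big(\frac{Z_k}{2c}-\frac{\bar Z_k}{c}\Big)\qquad\text{and}\qquad\exp\sum_{k\le n}\Big(\frac{\bar Z_k}{4c}-\frac{Z_k}{2c}\Big)$$
are supermartingales. In case (b), Hoeffding's lemma shows that $\exp\big(\pm x\sum_{k\le n}(Z_k-\bar Z_k)-nx^2c^2/8\big)$ is a supermartingale, and we take $x=8\lambda/c^2$. By Ville's inequality, each of these ever exceeds $e^L$ with probability at most $e^{-L}$. The last claim uses $\lambda=c\sqrt{L/(8N)}$. ∎

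## B Proof of Lemma 2

Each step is the last with probability $1/H$, independently of its reward. The expected score therefore equals the expected total reward of the session. For a step $t$ of the session,
$$\mathbb E\big[r_t+v^*(s_{t+1})\mathbf 1\{\text{the session continues}\}\mid\mathcal F_t,a_t\big]=v^*(s_t)-\Delta_t .$$
Telescoping proves the first claim. It also shows that the expected loss from step $t$ onward, given $(\mathcal F_t,a_t)$, is at most $H$.

The expected remaining sum of the $e_t$ is thus at most $c=H$ in the first case. It is at most $c=H^2$ in the second, since the expected remaining length is $H$. As in Kac's moment formula, write
$$\Big(\sum_te_t\Big)^k\le k!\sum_{t_1\le\dots\le t_k}e_{t_1}\cdots e_{t_k}.$$
Summing out $t_k,\dots,t_2$ in turn by conditional expectation contributes a factor of at most $c$ each time. ∎

## C Proof of Lemma 3

Let $u_t=(\Phi_t-v_t^{\mathcal A}-\epsilon/2)_+\in[0,2H]$. Every mistake has $u_t>\epsilon/2$. From $v^{\mathcal A}_t=\mathbb E[r_t+\gamma v^{\mathcal A}_{t+1}\mid\mathcal F_t]$ we get
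$$u_t\le\Big(d_t-\frac\epsilon{2H}\Big)_++\gamma\,\mathbb E[u_{t+1}\mid\mathcal F_t].$$
Put $U=\sum_{t\le n}u_t$ and $W=\sum_{t\le n}\mathbb E[u_{t+1}\mid\mathcal F_t]$. Then $U\le\Xi+\gamma W$.

For $\lambda=1/(2H^2)$ and $u\in[0,2H]$ we have $e^{-\lambda u}\le1-\lambda(1-\frac1{2H})u$. By Ville's inequality, with probability at least $1-e^{-L}$ and for all $n$,
$$\Big(1-\frac1{2H}\Big)W\le U+2H+2H^2L\le\Xi+\gamma W+4H^2L .$$
Thus $W\le2H\Xi+8H^3L$ and $U\le3H\Xi+8H^3L$. Dividing by $\epsilon/2$ proves the claim. ∎

## D Proof of Lemma 4

Fix $s$ and $j\ne g$. While both parents are living, the draws at $s$ that fall in $\{j,g\}$ are fair coin tosses. Extend them by independent tosses if necessary. If list $(s,j)$ reaches $2m$ entries before list $(s,g)$ reaches $m$, then at least $2m$ of the first $3m$ tosses give $j$. This has probability at most $e^{-m/6}\le e^{-L}$. So, with high probability, $g$ has at least $m$ entries at every state settled while it is living.

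By Lemma 1(b) and a union bound, the mean of the first $m$ scores of every list is within $\eta/4$ of the mean of their conditional expectations.

Let $Z$ be the sum of $(\Delta_t-\eta/4H)_+$ over a listed session of $g$. By Lemmas 1(a) and 2, $\sum\bar Z\le2B_1+4HL\le\eta m/4$. The expected loss of such a session is at most $\eta/4+\bar Z$. The list of $g$ at $s$ therefore has mean score at least $v^*(s)-3\eta/4$.

The loss of a session is at least the gap of its first action. So the chosen list has mean score at most $v^*(s)+\eta/4$ minus the mean gap of $\pi(s)$. Its mean is at least that of $g$, and the claim follows. ∎

## E Proof of Lemma 5

We first bound the number of rounds. Up to any fixed time, let $n_u$ and $n_s$ count the sessions launched at unsettled and settled states.

A launch at an unsettled state is a listed session with probability at least $1/2$, and the lists hold at most $2K|S|m$ entries. Thus $\mathbb En_u\le4K|S|m$. A launch at a settled state can occur only directly after a session, and then with probability at most $1/2$. Thus $\mathbb En_s\le(\mathbb En_u+\mathbb En_s)/2$, so $\mathbb En_s\le\mathbb En_u$.

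Every active step lies in a session or directly follows one. The expected total number of active steps is therefore at most $16HK|S|m$. By Markov's inequality, with probability at least $1-\delta$, at most $N_0$ rounds ever begin.

Whether a step is active does not depend on the coin tossed just before it. Conditionally on everything before that coin, each option is therefore drawn at an active step with probability at least $1/(2H(K+1))\ge1/(4HK)$. By Lemma 1(a), except with probability $e^{-L'}$, it is drawn at least
$$\ell/(8HK)-2L'\ge m'+1$$
times in a completed round. If its parent is living when the round ends, all these draws were executed. Sessions do not overlap, so the first $m'$ are complete.

Lemma 1(b) bounds the deviation of their mean score by $H\sqrt{L'/(2m')}\le\eta/16$. A union bound over the first $N_0$ rounds, the $K+1$ options and these three events finishes the proof. ∎

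## F Proof of Lemma 6

A session visits each layer at most once, and a block is abandoned after a flag. A cell is therefore never played again after one of its traps. In particular, repeated plays have fair bits under both laws.

The conditional laws of the transcript thus differ only at fresh plays on the bad side. With $q=q_{k,j}$, the outcomes (flag), (no flag and $z=0$) and ($z=1$) have probabilities
$$\Big(q,\ \frac{1-q}2,\ \frac{1-q}2\Big)\ \text{under }P_g,\qquad\Big(q,\ \frac12-q,\ \frac12\Big)\ \text{under }P_0 .$$
The $\chi^2$ divergence, and hence the relative entropy, is at most $2q^2$. By (6), a cell contributes at most $2(2p)^2$ along any transcript. A side has $G^2$ cells, so the chain rule gives $\mathrm{KL}(P_g\|P_0)\le8\kappa^2$. Pinsker's inequality gives the first claim.

A block has $2G$ cells, so by (6) it has a flag with probability at most $2G\cdot2p=4\kappa$.

There are at most $N_1$ steps outside the sink. Until the first guess, an unannounced password is uniform on at least $D-N_1$ values. A guess therefore has probability at most $N_1/(D-N_1)=1/1000$. ∎

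## G Proof of Lemma 7

Let $O_k$ count the steps of the window at a layer-$k$ state whose key for cell $k$ has been announced. At each such step a timid play of that key has probability below $8\eta$, so $\mathbb EN_k^{\rm timid}\le8\eta\,\mathbb EO_k$. It suffices to prove $\mathbb EO_k\le8w_k$. For $k=1$ we have $O_1\le w=2w_1$.

For $k\ge2$, let $V$ count all plays, fresh or repeated, of keys of cell $k-1$ in the window. At most $w_{k-1}$ are fresh. In each of the at most $w$ sessions, the state in layer $k-1$ is uniform, so its key has already been played with probability at most $w_{k-1}/w$. Hence $\mathbb EV\le2w_{k-1}$.

Each of these plays announces one key of cell $k$. A step counted by $O_k$ either directly follows such a play or lands on a state whose key was announced in an earlier session. There are at most $V$ steps of the first kind. Each session contains a step of the second kind with probability at most $\mathbb EV/w$. Therefore $\mathbb EO_k\le2\,\mathbb EV\le4w_{k-1}=8w_k$. ∎
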